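\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bL}{\mathbf{\Lambda}}
\newcommand{\bSig}{\mathbf{\Sigma}}

\begin{document}
\title{A Short Proof of the Convergence Rates for\\ Robust Sparse Precision Matrix Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Lu and Feng on SCLIME, the spatial-sign estimator of a sparse precision matrix for elliptical data. The difficulty in that theorem is that the signs are centered at the sample spatial median. We handle it with one exact identity, which both locates the median and bounds its effect on the signs. No consistency theorem or asymptotic expansion for the median is needed, and only textbook concentration facts are quoted. The proof applies to every sample size, uses fewer assumptions, and improves the rate from $\sqrt{\log p/n}+p^{-1/2}$ to $\sqrt{\log p/n}+p^{-1}$.
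\end{abstract}

\section{Introduction}

Precision matrices describe the partial correlations among variables, and estimating them is a basic task in high-dimensional statistics. When the dimension $p$ exceeds the sample size $n$, one usually assumes sparsity and applies the graphical lasso \citep{YL} or the constrained $l_1$ method CLIME \citep{CLL}. Both start from the sample covariance matrix, which is unreliable under heavy tails.

For elliptical data, \cite{LF} proposed running CLIME on the sample spatial-sign covariance matrix $\hat\bS$, and called the result SCLIME. Their main result, Theorem 1, gives the entrywise rate $\sqrt{\log p/n}+p^{-1/2}$ and the corresponding rates in three other norms. Its proof is preceded by eight lemmas. The bias is treated through eighth-order mixed moments on the sphere. The effect of centering is split into four terms, the median is split into four more, and the convergence rate of the median is imported from \cite{F24}. The result reappears with the same rate as Theorem 3.13 of the monograph by \cite{F26}, whose preface refers to the original papers for full details. We have not examined the monograph's appendix, and our comparison is with the original proof. We know of no simpler complete one.

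In this paper, we keep the plan of \cite{LF}, which is to show that $p\hat\bS$ is entrywise close to the shape matrix, and we shorten each step. The main change is a deterministic lemma built on the identity
\begin{equation}\label{identity}
\frac{\bm x}{\|\bm x\|_2}-\frac{\bm x-\bm\theta}{\|\bm x-\bm\theta\|_2}
=\frac{1}{\|\bm x-\bm\theta\|_2}\Big(\bm\theta+h\,\frac{\bm x}{\|\bm x\|_2}\Big),
\qquad h=\|\bm x-\bm\theta\|_2-\|\bm x\|_2 .
\end{equation}
After averaging over the sample, its component along $\bm\theta$ locates the median, and its coordinates bound the centering error. This lemma replaces both decompositions and the imported theorem. The bias then follows from a three-term identity for $1/Q$, where $Q$ is a Gaussian quadratic form, and the thresholding argument for CLIME is replaced by a scalar inequality.

Several ingredients are borrowed. The feasibility and columnwise arguments for CLIME are due to \cite{CLL}, and our scalar inequality is a coordinatewise form of the usual cone argument for $l_1$ minimization. Sub-Gaussianity of spatial signs appears in \cite{HL}. Expansions of the normalized sign are used by \cite{LWYZ} to compare the sign covariance with the shape matrix, and we do not claim the order $1/p$ of the bias as new. Confining a convex minimization to a ball is a standard device \citep{HP}. The closest relative of our deterministic lemma is Theorem 3.3 of \cite{MS}, which bounds the distance between the population mean and median using the median equation, the Cauchy--Schwarz inequality and a ratio of inverse moments. What we need from these works is proved below.

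Section 2 describes the estimator and states the theorem. Section 3 applies it to graph recovery, and Section 4 concludes. The Appendix contains the proofs.

{\it Notations}: For a matrix $\bA=(a_{jk})$, let $\|\bA\|_\infty=\max_{j,k}|a_{jk}|$, $\|\bA\|_1=\sum_{j,k}|a_{jk}|$ and $\|\bA\|_{L_1}=\max_k\sum_j|a_{jk}|$. The operator and Frobenius norms are $\|\bA\|_\op$ and $\|\bA\|_F$. For a random variable, $\|Y\|_{\psi_2}=\sup_{k\ge1}k^{-1/2}(\E|Y|^k)^{1/k}$. A bar denotes the average over $i=1,\dots,n$, and $\|a\|_n=(n^{-1}\sum_i a_i^2)^{1/2}$. Given vectors $\bm U_1,\dots,\bm U_n$, the sequence of their $j$th coordinates is $U_{\cdot j}$. We write $a\lesssim b$ if $a$ is at most an absolute constant times $b$.

\section{Method}
\subsection{Setting}

The observations are independent copies $\bm X_1,\dots,\bm X_n$ of
\[
\bm X=\bm\mu+r\,\bSig_0^{1/2}\bm u ,
\]
where $\bSig_0$ is positive definite, $\bm u$ is uniform on the unit sphere of $\R^p$, and the scalar $r$ is independent of $\bm u$. The shape matrix is $\bL_0=p\bSig_0/\tr(\bSig_0)$, and the target is $\bV_0=\bL_0^{-1}=(v^0_{jk})$. The spatial sign is $U(\bm x)=\bm x/\|\bm x\|_2$, with $U(\bm 0)=\bm 0$, and $\bS=\E\,U(\bm X-\bm\mu)U(\bm X-\bm\mu)^\top$.

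\subsection{Estimator}

Let $\hat{\bm\mu}$ be any minimizer of $\bm y\mapsto\sum_i\|\bm X_i-\bm y\|_2$, and let
$\hat\bS=n^{-1}\sum_iU(\bm X_i-\hat{\bm\mu})U(\bm X_i-\hat{\bm\mu})^\top$.
Let $\hat\bV_1=(\hat v^1_{jk})$ be any solution of
\begin{equation}\label{program}
\min_{\bV\in\R^{p\times p}}\|\bV\|_1\quad\text{subject to}\quad\|p\hat\bS\bV-\bI_p\|_\infty\le\lambda_n .
\end{equation}
The SCLIME estimator is the symmetric matrix $\hat\bV=(\hat v_{jk})$ in which $\hat v_{jk}=\hat v_{kj}$ is whichever of $\hat v^1_{jk},\hat v^1_{kj}$ has the smaller absolute value. Ties are broken arbitrarily.

\subsection{Theoretical Results}

Each of the following conditions is among those of \cite{LF}.

\begin{assumption}[Sparsity]\label{A1}
$\|\bV_0\|_{L_1}\le T$ and $\max_j\sum_k|v^0_{jk}|^q\le s_0(p)$, where $0\le q<1$ and $0^0=0$.
\end{assumption}

\begin{assumption}[Eigenvalues]\label{A2}
All eigenvalues of $\bSig_0$ lie in $(\eta,1/\eta)$, where $0<\eta<1$.
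\end{assumption}

\begin{assumption}[Inverse radius]\label{A3}
$\zeta_1=\E\|\bm X-\bm\mu\|_2^{-1}$ is finite, and $\nu_i=(\zeta_1\|\bm X_i-\bm\mu\|_2)^{-1}$ satisfies $\|\nu_i\|_{\psi_2}\le K_\nu$.
\end{assumption}

We do not assume $\E r^2=p$, nor parts (1) and (2) of their Assumption 3. Put
\[
K=K_\nu/\eta,\qquad \delta=\sqrt{\frac{\log p}{n}}+\frac1p .
\]
Since $K_\nu\ge\E\nu_i=1$, we have $K\ge\max(1,K_\nu,1/\eta)$.

\begin{theorem}\label{main}
There is an absolute constant $C_0$ with the following property. Let Assumptions \ref{A1}--\ref{A3} hold, let $n\ge1$ and $p\ge2$, and take $\lambda_n=T\Delta$ for any $\Delta\ge C_0K^5\delta$. Then, with probability at least $1-p^{-2}$, problem \eqref{program} is feasible and
\begin{align}
\|\hat\bV-\bV_0\|_\infty&\le 2T^2\Delta,\label{r1}\\
\|\hat\bV-\bV_0\|_\op\le\|\hat\bV-\bV_0\|_{L_1}&\le 2(2T^2\Delta)^{1-q}s_0(p),\label{r2}\\
p^{-1}\|\hat\bV-\bV_0\|_F^2&\le 2(2T^2\Delta)^{2-q}s_0(p).\label{r3}
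\end{align}
\end{theorem}

This contains Theorem 1 of \cite{LF}. That theorem asserts the existence of constants $C$ and $C'$ (their $C_{c_0,\eta,T,M}$) such that, for large $n,p$ and
\[
\lambda_n=T\Delta,\qquad
\Delta=\frac{\sqrt2\,C(8+\eta^2C')}{\eta^2}\sqrt{\frac{\log p}{n}}+\frac{C'}{\sqrt p},
\]
the errors in \eqref{r1}--\eqref{r3} are at most $4T^2\Delta$, $C_4\Delta^{1-q}s_0(p)$ and $C_5\Delta^{2-q}s_0(p)$ with probability above $1-2p^{-2}$. It requires $C_4\le(1+2^{1-q}+3^{1-q})(4T^2)^{1-q}$ and $C_5\le4T^2C_4$. Take $C=C_0K_\nu^5$ and $C'=\eta^{-5}$. For $p\ge C^2$ and every $n$ we have $\Delta\ge CC'\delta=C_0K^5\delta$, so their statement holds with $C_4=2(2T^2)^{1-q}$ and $C_5=2T^2C_4$.

Theorem \ref{main} is proved in Appendix \ref{pfmain}, after three lemmas. Lemma \ref{signs} treats the population signs, Lemma \ref{center} is the deterministic centering bound, and Lemma \ref{pilot} combines them to bound $\|p\hat\bS-\bL_0\|_\infty$.

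This route also avoids two steps of the original argument that need repair. Lemmas 5 and 6 there bound $|\sum_{k,l}\Gamma_{ik}\Gamma_{lj}|$ by $(\sum_k\Gamma_{ik}^2\sum_l\Gamma_{lj}^2)^{1/2}$, where $\mathbf\Gamma=\bSig_0^{1/2}$. This fails for $i=j$ if the row is nonnegative with two positive entries. Lemma 7 there uses $O_p$ estimates, which do not by themselves give a failure probability of order $p^{-2}$.

\section{Application}

The edges of an elliptical graphical model are the nonzero off-diagonal entries of $\bV_0$. The sign recovery result of \citet[Theorem 3]{LF} carries over to the smaller tuning parameter.

\begin{theorem}\label{graph}
In the setting of Theorem \ref{main}, let $\tau_n>2T\lambda_n$, and suppose that every nonzero entry of $\bV_0$ exceeds $2\tau_n$ in absolute value. With probability at least $1-p^{-2}$, the matrix with entries $\hat v_{jk}\mathbf 1\{|\hat v_{jk}|\ge\tau_n\}$ has the same zeros and signs as $\bV_0$.
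\end{theorem}

The proof is in Appendix \ref{pfgraph}.

\section{Conclusion}

The SCLIME rates follow from identity \eqref{identity} and elementary concentration, with no separate theory of the spatial median. Lemma \ref{pilot} does not use sparsity, so it also supplies the entrywise bound on which \cite{LF} base their spatial-sign graphical lasso. We have not revisited the deterministic part of that analysis, nor tried to optimize the power of $K$.

\section{Appendix}

We quote three facts from \cite{V}. Here $c>0$ is absolute and $t>0$ is arbitrary.
\begin{itemize}
\item[(F1)] If $\|Y\|_{\psi_2}\le K$, then $\Pb(|Y|>Kt)\le2e^{-ct^2}$. If also $\E Y=0$, the same tail bound holds for $\sqrt n\,\bar Y$, formed from $n$ independent copies (Propositions 2.5.2 and 2.6.1).
\item[(F2)] If $(Y_i,Y_i')$ are i.i.d.\ pairs with $\|Y_i\|_{\psi_2},\|Y'_i\|_{\psi_2}\le K$, then
$\Pb(|\overline{YY'}-\E Y_1Y_1'|>K^2t)\le2e^{-cn\min(t,t^2)}$
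(Bernstein's inequality; Lemma 2.7.7 and Corollary 2.8.3).
\item[(F3)] There is a set $\mathcal N$ of at most $5^p$ unit vectors such that $\|\bm x\|_2\le2\max_{\bm v\in\mathcal N}\bm v^\top\bm x$ for all $\bm x\in\R^p$ (a $\frac12$-net of the sphere; Corollary 4.2.13).
\end{itemize}

\subsection{SCLIME-related Proofs}

\begin{lemma}[Approximation Error]\label{signs}
Under Assumptions \ref{A2} and \ref{A3}, the vector $\bm Z=\sqrt p\,U(\bm X-\bm\mu)$ has mean zero, $\|\bm v^\top\bm Z\|_{\psi_2}\le1/\eta$ for every unit vector $\bm v$, and $\|p\bS-\bL_0\|_\op\le32/(\eta^4p)$.
\end{lemma}

\begin{proof}
Assumption \ref{A3} gives $r\ne0$ almost surely. By symmetry we may therefore take
\[
\bm g\sim N(\bm 0,\bI_p),\quad \bm u=U(\bm g),\quad \bm Y=\bL_0^{1/2}\bm g,\quad Q=\|\bm Y\|_2^2/p,\quad \bm Z=\bm Y/\sqrt Q ,
\]
and $\E\bm Z=\bm 0$. The condition number of $\bL_0$ is at most $\eta^{-2}$, and so is its norm, since $\tr\bL_0=p$. Hence $|\bm v^\top\bm Z|\le\eta^{-1}\sqrt p\,|\bm w^\top\bm u|$ for the unit vector $\bm w=U(\bL_0^{1/2}\bm v)$. For $k\ge2$, Jensen's inequality and the independence of $\|\bm g\|_2$ and $\bm u$ give
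\[
p^{k/2}\,\E|\bm w^\top\bm u|^k\le\E\|\bm g\|_2^k\;\E|\bm w^\top\bm u|^k=\E|g_1|^k\le k^{k/2}.
\]
For $1\le k<2$ the left side is at most $1$, its value at $k=2$. This proves the $\psi_2$ bound.

Now multiply $1/Q=1-(Q-1)+(Q-1)^2/Q$ by $(\bm v^\top\bm Y)^2$ and take expectations. Since $\E Q=1$,
\[
\bm v^\top(p\bS-\bL_0)\bm v=\E\big[(Q-1)^2(\bm v^\top\bm Z)^2\big]-\operatorname{Cov}\big(Q,(\bm v^\top\bm Y)^2\big).
\]
The covariance equals $2\|\bL_0\bm v\|_2^2/p$, which lies in $[0,2/(\eta^4p)]$. If $\ell_j$ are the eigenvalues of $\bL_0$, then $Q-1$ is distributed as $p^{-1}\sum_j\ell_j(g_j^2-1)$. As $g_j^2-1$ is centered with fourth moment $60$, we get $\E(Q-1)^4\le60p^{-4}(\sum_j\ell_j^2)^2\le60/(\eta^4p^2)$. Also $\E(\bm v^\top\bm Z)^4\le16/\eta^4$. By Cauchy--Schwarz, the first term lies in $[0,32/(\eta^4p)]$.
\end{proof}

\begin{lemma}[Centering Error]\label{center}
Let $\bm x_1,\dots,\bm x_n\in\R^p$ be nonzero, and let $\bm m$ minimize $f(\bm y)=n^{-1}\sum_i\|\bm x_i-\bm y\|_2$. Put $\nu_i=1/\|\bm x_i\|_2$, $\bm U_i=U(\bm x_i)$, $\hat{\bm U}_i=U(\bm x_i-\bm m)$ and
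\[
\tilde\bS=\frac1n\sum_i\bm U_i\bm U_i^\top,\qquad
L=\frac{\|\nu\|_n}{\bar\nu}\ge1,\qquad
\varepsilon=\frac{\|\bar{\bm U}\|_2\max_i\nu_i}{\bar\nu}.
\]
If $\varepsilon<1/6$ and $L^2\|\tilde\bS\|_\op\le1/36$, then for every $j$,
\[
\|\hat U_{\cdot j}-U_{\cdot j}\|_n\le3L\,|\bar U_{\cdot j}|+24L\varepsilon\,\|U_{\cdot j}\|_n .
\]
\end{lemma}

\begin{proof}
Let $\rho=\frac12\min_i\|\bm x_i\|_2$. Set $\bm\theta=\bm m$ if $\|\bm m\|_2\le\rho$, and $\bm\theta=\rho\,U(\bm m)$ otherwise. With $b_i=1/\|\bm x_i-\bm\theta\|_2$, identity \eqref{identity} reads
\begin{equation}\label{id}
\bm U_i-U(\bm x_i-\bm\theta)=b_i\bm\theta+b_ih_i\bm U_i,\qquad|h_i|\le\|\bm\theta\|_2 .
\end{equation}
Since $\|\bm\theta\|_2\le\rho$, we have $\frac23\nu_i\le b_i\le2\nu_i\le1/\rho$, and so $\|b\|_n\le3L\bar b$.

The function $f$ is differentiable at $\bm\theta$, with $\nabla f(\bm\theta)=-n^{-1}\sum_iU(\bm x_i-\bm\theta)$. By convexity, $f$ is nonincreasing along the segment from $\bm 0$ to $\bm m$, so $\bm\theta^\top\nabla f(\bm\theta)\le0$. Average \eqref{id}, take the inner product with $\bm\theta$, and apply Cauchy--Schwarz:
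\[
\bm\theta^\top\bar{\bm U}\ge\big(\bar b-\|b\|_n\|\tilde\bS\|_\op^{1/2}\big)\|\bm\theta\|_2^2\ge\tfrac12\bar b\,\|\bm\theta\|_2^2\ge\tfrac13\bar\nu\,\|\bm\theta\|_2^2 .
\]
Thus $\|\bm\theta\|_2\le3\|\bar{\bm U}\|_2/\bar\nu=6\varepsilon\rho<\rho$. It follows that $\bm\theta=\bm m$, that $\nabla f(\bm\theta)=\bm 0$, and that $|b_ih_i|\le6\varepsilon$.

The $j$th coordinate of \eqref{id} now says $U_{ij}-\hat U_{ij}=b_i\theta_j+d_i$, where $\|d\|_n\le6\varepsilon\|U_{\cdot j}\|_n$. Its average is $\bar U_{\cdot j}=\bar b\,\theta_j+\bar d$. Therefore
\[
\|\hat U_{\cdot j}-U_{\cdot j}\|_n\le3L\bar b\,|\theta_j|+\|d\|_n\le3L\,|\bar U_{\cdot j}|+4L\|d\|_n .\qedhere
\]
\end{proof}

\begin{lemma}[Estimation Error]\label{pilot}
There is an absolute constant $C_0\ge1$ such that, under Assumptions \ref{A2} and \ref{A3}, if $p\ge2$ and $C_0K^5\delta\le1$, then $\|p\hat\bS-\bL_0\|_\infty\le C_0K^5\delta$ with probability at least $1-p^{-2}$.
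\end{lemma}

\begin{proof}
Use the notation of Lemma \ref{center} with $\bm x_i=\zeta_1(\bm X_i-\bm\mu)$ and $\bm m=\zeta_1(\hat{\bm\mu}-\bm\mu)$. Then $\nu_i$ is as in Assumption \ref{A3}, and $\hat{\bm U}_i=U(\bm X_i-\hat{\bm\mu})$. Put $\bm Z_i=\sqrt p\,\bm U_i$, $\hat{\bm Z}_i=\sqrt p\,\hat{\bm U}_i$ and $\bm W_i=(1,\nu_i,\bm Z_i^\top)^\top$. By Lemma \ref{signs}, every coordinate of $\bm W_i$ has $\psi_2$ norm at most $K$. For $B\ge1$, consider the events
\begin{equation}\label{events}
\big\|\overline{\bm W\bm W^\top}-\E\bm W_1\bm W_1^\top\big\|_\infty\le BK^2\delta,\qquad
\max_i\nu_i\le BK\sqrt n\,\delta,\qquad
\|\bar{\bm U}\|_2\le\frac{BK}{\sqrt n}.
\end{equation}
Note that $\delta\le1$ and $n\delta^2\ge\log p+n/p^2\ge\frac13\log(np)$, because $\log(np)=3\log p+\log(n/p^2)$. Apply (F2) to each entry in the first event, (F1) to each $\nu_i$ in the second, and (F1) to $\sqrt n\,\bm v^\top\bar{\bm Z}$ for each $\bm v$ in the net (F3) in the third. The probability that some event fails is at most
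\[
2(p+2)^2p^{-cB}+2n(np)^{-cB^2/3}+2\cdot5^pe^{-cB^2p/4}.
\]
Fix an absolute $B$ for which this is at most $p^{-2}$ for all $n\ge1$ and $p\ge2$.

Assume \eqref{events} from now on, and take $C_0\ge2B$. No implied constant below depends on $C_0$. Reading off entries in the first event gives
\[
\bar\nu\ge\tfrac12,\qquad\|\nu\|_n\lesssim K,\qquad\|Z_{\cdot j}\|_n\lesssim K,\qquad|\bar Z_{\cdot j}|\lesssim K^2\delta,\qquad p\|\tilde\bS-\bS\|_\infty\lesssim K^2\delta .
\]
Hence $L\lesssim K$, and the other two events give $\varepsilon\lesssim K^2\delta$. The $\psi_2$ bound in Lemma \ref{signs} gives $\|\bS\|_\op\le2K^2/p$, so
\[
\|\tilde\bS\|_\op\le\|\bS\|_\op+p\|\tilde\bS-\bS\|_\infty\lesssim K^2\delta .
\]
Since $K^4\delta\le1/C_0$, Lemma \ref{center} applies once $C_0$ is large enough. It yields
\[
D:=\max_j\|\hat Z_{\cdot j}-Z_{\cdot j}\|_n\lesssim K^4\delta\le1 .
\]
By Cauchy--Schwarz, $p\|\hat\bS-\tilde\bS\|_\infty\le D\,(D+2\max_j\|Z_{\cdot j}\|_n)\lesssim K^5\delta$. Adding $p\|\tilde\bS-\bS\|_\infty\lesssim K^2\delta$ and the bound $\|p\bS-\bL_0\|_\infty\le32K^4\delta$ from Lemma \ref{signs}, we get $\|p\hat\bS-\bL_0\|_\infty\lesssim K^5\delta$. Enlarge $C_0$ to exceed this last implied constant.
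\end{proof}

\subsubsection{Proof of Theorem \ref{main}}\label{pfmain}

\begin{proof}
Let $t=2T^2\Delta$. We first show that, with probability at least $1-p^{-2}$, problem \eqref{program} is feasible and
\begin{equation}\label{two}
\|\hat\bV_1-\bV_0\|_\infty\le t,\qquad\sum_j|\hat v^1_{jk}|\le\sum_j|v^0_{jk}|\quad\text{for every }k .
\end{equation}
Since $\tr\bL_0=p$, we have $T\ge\|\bV_0\|_\op\ge1$. So if $\Delta\ge1$, then $\lambda_n\ge1$ and $\hat\bV_1=\mathbf 0$, and \eqref{two} holds because $\|\bV_0\|_\infty\le T\le t$.

If $\Delta<1$, work on the event of Lemma \ref{pilot}, where $\mathbf E=p\hat\bS-\bL_0$ satisfies $\|\mathbf E\|_\infty\le\Delta$. Then $\|p\hat\bS\bV_0-\bI_p\|_\infty=\|\mathbf E\bV_0\|_\infty\le\lambda_n$, so $\bV_0$ is feasible. Problem \eqref{program} separates over columns, which gives the second part of \eqref{two} and hence $\|\hat\bV_1\|_{L_1}\le T$. The first part follows from the symmetry of $\bV_0$:
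\[
\|\hat\bV_1-\bV_0\|_\infty=\big\|\bV_0\big\{(p\hat\bS\hat\bV_1-\bI_p)-\mathbf E\hat\bV_1\big\}\big\|_\infty\le T(\lambda_n+\Delta T)=t .
\]

Both parts of \eqref{two} pass to $\hat\bV$, because $\bV_0$ is symmetric and $|\hat v_{jk}|\le|\hat v^1_{jk}|$. This proves \eqref{r1}.

For real $a,b$, the quantity $|a-b|+|b|-|a|$ is at most $2|b|$ and at most $2|a-b|$. So $|a-b|\le t$ implies
\[
|a-b|\le|a|-|b|+2\min(|b|,t)\le|a|-|b|+2t^{1-q}|b|^q .
\]
Take $a=\hat v_{jk}$ and $b=v^0_{jk}$, and sum over $j$. The terms $|a|-|b|$ have a nonpositive sum, so $\|\hat\bV-\bV_0\|_{L_1}\le2t^{1-q}s_0(p)$. Every symmetric $p\times p$ matrix satisfies $\|\bA\|_\op\le\|\bA\|_{L_1}$ and $\|\bA\|_F^2\le p\|\bA\|_\infty\|\bA\|_{L_1}$, which gives \eqref{r2} and \eqref{r3}.
\end{proof}

\subsubsection{Proof of Theorem \ref{graph}}\label{pfgraph}

\begin{proof}
By \eqref{r1}, $|\hat v_{jk}-v^0_{jk}|<\tau_n$ for all $j,k$. If $v^0_{jk}=0$, the entry is removed by the threshold. Otherwise $|v^0_{jk}|>2\tau_n$, so $|\hat v_{jk}|>\tau_n$ and $\hat v_{jk}$ has the sign of $v^0_{jk}$.
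\end{proof}

\end{document}
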